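# Coin Flips and Switches: Short Proofs for PAC Learning with Intermediate Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher that exposes part of a network's computation can make the network learnable. The paper *Beyond Labels* proves an exact master theorem that turns learners for the revealed steps into a learner for the output. It also proves that activation signs and attention routes do not suffice for efficient learning at unbounded depth.

We give simpler proofs of both theorems at full strength. For the master theorem, tossing one coin per example replaces a supermartingale analysis and gives the same constants. For the hardness theorem, one identity replaces the ReLU construction, and two tokens replace an attention construction with $3T+2$ addressed tokens for $T$-bit inputs.

The same arguments improve the sample bounds for ReLU and attention networks and extend the hardness result to revealed softmax rows.

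## 1 Introduction

Labels say little about how a deep network reached its answer. *Beyond Labels* (Anonymous, 2027), cited below as BL, studies a learner that also sees a trace of the computation during training. Its main positive result is the exact master theorem (BL, Theorem 2): if each revealed step can be learned from the earlier ones, and the label is linear in known features of the trace, then the network can be learned. Its main negative result (BL, Theorem 4) says that discrete traces cannot make the cost polynomial jointly in size and depth.

The proofs in BL use several tools. The master theorem rests on a supermartingale that tracks the rank of the sample. Its applications add the VC theorem, a count of faces in hyperplane arrangements, and a double-sample argument. The lower bound uses two multi-stage simulations of automata. This raises a question:

*How much of this machinery do the two theorems need?*

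The upper bounds need one observation: a random half of the sample retains $p$ given examples with probability $2^{-p}$. The lower bounds need one operation: apply a matrix or skip it, according to an input bit.

**Our contributions.**

- **The master theorem.** We prove it, with the sample bounds of BL, by estimating one probability in two ways (Lemma 1 and Theorem 1).
- **Its applications.** The same lemma gives the complete-trace theorem and the ReLU and attention guarantees, with no VC theory (Corollaries 1 and 2).
- **The hardness theorem.** Each reduction repeats one kind of layer. The attention reduction uses two tokens and has a softmax variant (Theorem 2).

The largest saving is in the hardness theorem and the applications. The master theorem already had a short composition step, which we keep. We do not treat BL's results on noise, margins, or unknown gate order.

**Related work.** Learning a circuit one revealed gate at a time goes back to Rivest & Sloan (1988). Up to constants, Lemma 1 is the stable compression bound of Bousquet et al. (2020), so our contribution there is only the proof. That proof adapts the subsampling method of Clarkson & Shor (1989). Hanneke et al. (2026) apply stable compression to whole reasoning traces. The plan of hiding an automaton behind a target-independent trace is due to BL. Appendix A gives a closer comparison.

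## 2 Setup: Networks, Traces, and Local Learners

A *gated linear program* starts from $h^{(0)}=x\in\mathbb R^d$ and computes

$$h^{(\ell)}=\sum_{j=1}^{k_\ell}s^{(\ell)}_jA_{\ell,j}h^{(\ell-1)}\in\mathbb R^{d_\ell},\qquad f^\star(x)=c^\top h^{(L)}.\tag{1}$$

The matrices and the readout $c$ are unknown. The scalar gates $s_j^{(\ell)}$ may depend on the earlier computation. We use two architectures.

- **ReLU networks.** A bias-free layer is $h\mapsto\sigma(W_\ell h)$, where $\sigma(u)=\max\{u,0\}$ coordinatewise. The *sign trace* records which preactivations are positive.
- **Residual attention.** There are $N$ tokens $h_1,\dots,h_N\in\mathbb R^d$. Layer $\ell$ forms the scores $h_j^\top W_\ell h_i$ and updates $h_j\leftarrow h_j+A_\ell\sum_i\pi_{ji}h_i$. The row $\pi_{j\cdot}$ is either the softmax of token $j$'s scores or the indicator of their unique maximizer (hardmax). The output is linear in the last token, and the trace records all rows.

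**Traces and local learners.** A training example consists of $x$, blocks $s_1(x),\dots,s_M(x)$ in computation order, and $f^\star(x)$. A feature map $U_q(x,s_{<q})$ is *admissible* if the learner can evaluate it on any prefix, correct or not. An *exact-recovery learner* for block $q$ takes $m_q(\alpha,\rho)$ examples. With probability at least $1-\rho$, it returns an everywhere-defined $\widehat g_q$ such that

$$\Pr_x\big[\widehat g_q(U_q(x,s_{<q}(x)))\ne s_q(x)\big]\le\alpha .$$

**Conventions.** Inputs are i.i.d. from an arbitrary distribution $\mathcal D$, and all tolerances lie in $(0,1)$. As in BL, all maps are assumed measurable, the upper bounds use exact arithmetic, and optimization on rational data is charged for its encoding length. We write $x_H=(x_i)_{i\in H}$ and

$$m_*(p,\alpha,\rho)=\Big\lceil\frac2\alpha\Big(p\ln2+\ln\frac1\rho\Big)\Big\rceil .$$

## 3 What a Trace Lets Us Learn

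### 3.1 Halving the sample

In the next lemma, think of $G$ as the set of inputs on which a sample guarantees a correct prediction.

**Lemma 1 (Halving).** *Let $G$ assign to each finite list of inputs a set containing its entries. Suppose every list $x_1,\dots,x_m$ has a core $K\subseteq[m]$ with $|K|\le p$, meaning that $G(x_H)=G(x_{[m]})$ whenever $K\subseteq H\subseteq[m]$. Then an i.i.d. sample satisfies*

$$\Pr\big[\mathcal D(G(x_{[m]}))<1-\alpha\big]\le2^p(1-\alpha/2)^m .$$

*This is at most $\rho$ when $m\ge m_*(p,\alpha,\rho)$.*

*Proof sketch.* A random half of the sample contains the core with probability at least $2^{-p}$, and its set $G$ then covers the other half. A set of small mass rarely covers so many independent points. The full proof is in Appendix B.1.

### 3.2 The exact master theorem

**Theorem 1 (Exact master theorem; BL, Theorem 2).** *Suppose every block $s_q$ has an exact-recovery learner on an admissible map $U_q$. Suppose also that $f^\star(x)=\langle\beta^\star,F(x,s_{1:M}(x))\rangle$ for an admissible map $F$ and some $\beta^\star\in\mathbb R^D$. Then, from*

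$$m=\max\Big\{\max_{q\le M}m_q\Big(\frac\varepsilon{2M},\frac\delta{2M}\Big),\ m_*\Big(D,\frac\varepsilon2,\frac\delta2\Big)\Big\}$$

*examples, one can learn a predictor $\widehat f$ of the input alone such that $\Pr_x[\widehat f(x)\ne f^\star(x)]\le\varepsilon$ with probability at least $1-\delta$. For polynomial-time feature maps, the running time is polynomial in $M$, $D$, $1/\varepsilon$, $\log(1/\delta)$, and the costs of the local learners.*

*Proof sketch.* A basis of the observed features is a core, so Lemma 1 makes the label one more recoverable block. On any input, the first wrongly predicted block was given a correct prefix. The full proof is in Appendix B.2.

### 3.3 Complete traces, signs, and attention

**Corollary 1 (Complete traces; BL, Theorem 1).** *Suppose the trace of (1) contains all gates and hidden states. Suppose each rule $h^{(\ell-1)}\mapsto s^{(\ell)}$ has an exact-recovery learner with costs uniformly polynomial in $L$, $\max_\ell d_\ell$, $\max_\ell k_\ell d_{\ell-1}$, $1/\alpha$, and $\log(1/\rho)$. Then $f^\star$ is PAC learnable with costs polynomial in the same model parameters, $1/\varepsilon$, and $\log(1/\delta)$.*

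For the concrete architectures, Lemma 1 applies to all layers at once. There is then no need to divide the error among the gates.

**Corollary 2 (Architectures; strengthens BL, Corollaries 1–3).** *Each depth-$L$ class below is distribution-free PAC learnable from $m_*(p,\varepsilon,\delta)$ examples. The running time is polynomial in $p$, the network size, $1/\varepsilon$, and $\log(1/\delta)$. The first learner is proper.*

| Network | Trace | $p$ |
|---|---|---|
| ReLU of width at most $n$, biases allowed | activation values | $n(d+1)+Ln(n+1)$ |
| Bias-free ReLU of width at most $n$ | signs | $d(n+\dots+n^L)+dn^L$ |
| Residual attention on $N$ tokens | hardmax or softmax rows | $d^24^L$ |

In particular, the attention sample bound does not depend on $N$. Both corollaries are proved in Appendix B.3.

## 4 Computational Limits from a Single Switch

The lower bound starts from the same cryptographic result as BL. That result concerns automata and ordinary labeled examples only.

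**Fact (Kearns & Valiant, 1994).** *There is a polynomial $S_0$ with the following property. Inverting RSA, factoring Blum integers, and recognizing quadratic residues each reduce, in probabilistic polynomial time, to weakly learning acyclic deterministic finite automata of size at most $S_0(T)$ on $T$-bit strings.*

Here a weak learner samples from arbitrary distributions $D_+$ and $D_-$ on accepted and rejected strings. It must return, with high probability, a polynomial-time evaluable hypothesis with error at most $1/2-1/\mathrm{poly}(T)$ on each. The *Kearns–Valiant assumption* is that at least one of the three problems is intractable.

**Theorem 2 (Hardness with revealed traces).** *Under the Kearns–Valiant assumption, none of the following classes is distribution-free PAC learnable in time polynomial in its model parameters, $1/\varepsilon$, and $\log(1/\delta)$:*

1. *bias-free ReLU networks with their sign traces;*
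2. *residual hardmax-attention networks with their routes, even for $N=2$;*
3. *residual softmax-attention networks with their complete rows, even for $N=2$.*

*This holds even if the trace is also supplied at prediction time, the labels lie in $\{0,1\}$, and any polynomial-time evaluable hypothesis is allowed.*

Parts 1 and 2 contain Theorem 4 of BL. The restriction to two tokens and part 3 are additions. Two tokens is the minimum, since a one-token network is linear.

**Why one switch is enough.** Write the string as $x\in\{\pm1\}^T$ and store it in one vector $z$ together with the automaton's state. Reading letter $t$ is then the update $z\mapsto P_{x_t}z$, for two fixed matrices $P_{\pm1}$. Since $\|z\|_\infty\le1$,

$$P_{x_t}z=\sum_{b=\pm1}P_b\Big(\sigma(z+2bx_t\mathbf 1)-\sigma(2bx_t)\mathbf 1\Big).\tag{2}$$

This is a ReLU layer whose signs reveal only $x_t$. For attention, use the value matrix $P_b-I$. A token that attends to itself is multiplied by $P_b$, and a token that attends to a blank token is unchanged. The full proof is in Appendix C.

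## 5 Conclusion and Future Work

The exact master theorem and its applications follow from one sampling inequality, and the hardness theorem follows from one switched matrix product. Lemma 1 needs a hypothesis that fits every example, so it does not cover noisy traces. It would be useful to have an equally short argument that treats all layers at once in that setting.

## Reproducibility Statement

Appendices B and C contain complete proofs and invoke no result of BL. Theorem 1 and Corollary 1 use only elementary probability and linear algebra. Theorem 2 uses the Fact in Section 4. Corollary 2 also uses three standard facts about convex optimization, stated where they are needed.

# Appendix

## A Related Work

**Generalization from a small core.** The readout step of Theorem 1 has several earlier proofs.

- BL follows the rank of the sample through time with an exponential supermartingale. This gives the bound of Lemma 1 for linear spans.
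- The union bound over all possible cores (Littlestone & Warmuth, 1986) is also short and gives a polynomial bound. It loses a logarithmic factor against BL.
- Bousquet et al. (2020, Theorem 15) remove that factor. They split the sample into $2p$ blocks and take a union bound over the $\binom{2p}{p}$ unions of $p$ blocks; see also Hanneke & Kontorovich (2021). Their error bound is $\frac{2}{m-2p}(p\ln4+\ln\frac1\rho)$ for $m>2p$.

The last argument is the closest to ours. Independent coins remove its blocks, rounding, and union bound, and give $\frac2m(p\ln2+\ln\frac1\rho)$. Comparing a sample with a random subsample is a classical device in geometry (Clarkson & Shor, 1989; Chazelle & Friedman, 1990). Sharper binomial tails are known for optimization problems (Campi & Garatti, 2008; Calafiore, 2026).

**Fitting a whole trace.** The features and linear constraints in Corollary 2 come from BL. Selecting the minimum-norm solution to obtain a small core is the usual support-vector argument. Hanneke et al. (2026) use it to obtain length-independent bounds for linear chain-of-thought models.

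**Simulating automata.** Switching a ReLU off with a large offset is standard and also appears in BL. Their network uses a shifted state code, corrected transition maps, carrier neurons, and separate layers for initialization, selection, and merging. Its depth is $2T+1$. Identity (2) replaces these parts and gives depth $T$, with somewhat larger but still polynomial width and input dimension.

BL's attention network moves the state among $3T+2$ tokens, using address and selector coordinates and three layers per letter. Ours leaves the state in one token and uses rank-one score matrices.

## B Learning from Traces: Proofs

### B.1 Proof of Lemma 1

Call a set *small* if its mass is below $1-\alpha$. Independently of the sample, put each index in $H$ by a fair coin toss. Let $E$ be the event that $G(x_H)$ is small and contains every $x_i$ with $i\notin H$. Then

$$2^{-p}\Pr\big[G(x_{[m]})\text{ is small}\big]\ \le\ \Pr[E]\ \le\ \mathbb E\,(1-\alpha)^{m-|H|}\ =\ (1-\alpha/2)^m .$$

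For the first inequality, fix a sample for which $G(x_{[m]})$ is small. Then $E$ occurs whenever $H$ contains the core, which has probability at least $2^{-p}$. For the second, fix $H$ and $x_H$. The other $m-|H|$ inputs are still independent draws from $\mathcal D$. The equality holds because each index contributes a factor $\frac12+\frac12(1-\alpha)$.

The last claim follows from $1-\alpha/2\le e^{-\alpha/2}$. ∎

### B.2 Proof of Theorem 1

**Linear targets.** Let $y(x)=Bu(x)$, where $u(x)\in\mathbb R^p$ and $y(x)$ are observed. Any solution of the feasible system $\widehat Bu(x_i)=y(x_i)$ is correct on

$$G(x_{[m]})=\big\{x:\ u(x)\in\operatorname{span}\{u(x_1),\dots,u(x_m)\}\big\}.$$

A basis chosen from the $u(x_i)$ gives a core of size at most $p$. By Lemma 1, solving the system is an exact-recovery learner using $m_*(p,\alpha,\rho)$ examples.

**Composition.** Regard the label as block $M+1$, with $U_{M+1}=F$. It is a linear target in dimension $D$. Learn it with parameters $(\varepsilon/2,\delta/2)$, and learn each other block with parameters $(\varepsilon/(2M),\delta/(2M))$. All fits use true prefixes from the same sample. At test time, compute

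$$\widehat s_q=\widehat g_q(U_q(x,\widehat s_{<q}))\quad(q=1,\dots,M+1),\qquad\widehat f(x)=\widehat s_{M+1}.$$

By a union bound, all learners succeed with probability at least $1-\delta$. If $\widehat f(x)\ne f^\star(x)$, take the first $q$ with $\widehat s_q\ne s_q(x)$. Then $\widehat g_q$ errs on the true prefix of $x$. Such inputs have total mass at most $M\cdot\frac{\varepsilon}{2M}+\frac\varepsilon2=\varepsilon$.

Beyond the feature maps and local learners, the only work is one linear system with $m$ equations and $D$ unknowns, and one inner product per prediction. ∎

### B.3 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Apply Theorem 1 to the blocks $s^{(1)},h^{(1)},\dots,s^{(L)},h^{(L)}$, with $F=h^{(L)}$. The gates are recoverable by assumption. By (1), each $h^{(\ell)}$ is linear in $s^{(\ell)}\otimes h^{(\ell-1)}\in\mathbb R^{k_\ell d_{\ell-1}}$, so it is recoverable by the first step of Appendix B.2. ∎

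**Proof of Corollary 2.** In each case we give predictors $f_\theta$ with at most $p$ real parameters. Each traced example $x$ supplies finitely many linear constraints $\mathcal C(x)$ on $\theta$.

*Activation values.* Let $\theta$ be the network's weights, with a constant coordinate appended to each state for the biases. A neuron with recorded input $h$ and value $v$ requires $\langle w,h\rangle=v$ if $v>0$, and $\langle w,h\rangle\le0$ otherwise.

*Signs.* Put $\Phi^{(0)}=x$ and $\Phi^{(\ell)}=s^{(\ell)}\otimes\Phi^{(\ell-1)}$, which has dimension at most $dn^\ell$. Each neuron's value is its sign bit times a linear function of $h^{(\ell-1)}$. By induction, $h^{(\ell)}$ is a fixed linear function of $\Phi^{(\ell)}$. Give each neuron of layer $\ell$ a vector $w$ and predict its sign by $\mathbb 1[\langle w,\Phi^{(\ell-1)}\rangle>0]$. Require this inner product to be at least $1$ if the neuron is active, and at most $0$ otherwise.

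*Attention.* Put $\Psi_j^{(0)}=x_j$ and $\Psi_j^{(\ell)}=(\Psi_j^{(\ell-1)},\sum_i\pi_{ji}\Psi_i^{(\ell-1)})\in\mathbb R^{d2^\ell}$, using the rows of layer $\ell$. Then $h_j^{(\ell)}=B_\ell\Psi_j^{(\ell)}$, where $B_0=I$ and $B_\ell=[B_{\ell-1}\ \ A_\ell B_{\ell-1}]$. Hence the scores have the form $\gamma_{ji}=\langle\Psi_j^{(\ell-1)},C_\ell\Psi_i^{(\ell-1)}\rangle$, and we take the $C_\ell$ as parameters. For hardmax with winner $i^\star$, require $\gamma_{ji^\star}-\gamma_{ji}\ge1$ for all $i\ne i^\star$. For softmax, require $\gamma_{ji}-\gamma_{jN}=\ln(\pi_{ji}/\pi_{jN})$. Including the readout below, there are $\sum_{\ell=1}^L d^24^{\ell-1}+d2^L\le d^24^L$ parameters.

In all three cases, add a linear readout on $h^{(L)}$, $\Phi^{(L)}$, or $\Psi^{(L)}_N$ respectively, and require it to equal the label. The predictor $f_\theta$ runs layer by layer on its own predictions, breaking ties by index. Two properties follow.

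- If $\theta$ satisfies $\mathcal C(x)$, then by induction on the layers $f_\theta$ reproduces the trace and label of $x$.
- Every finite sample is feasible. Take the teacher's coefficients and scale the sign vectors or hardmax matrices until the finitely many positive gaps reach $1$.

Return the feasible point $\widehat\theta$ of minimum Euclidean norm. Convex quadratic programs with rational data are solvable in polynomial time (Kozlov et al., 1980). For softmax all constraints are equations, so linear algebra suffices.

It remains to find a core for $G(x_{[m]})=\{x:\widehat\theta\text{ satisfies }\mathcal C(x)\}$. Write the constraints as $\langle a_k,\theta\rangle\ge b_k$. The optimality conditions for linear constraints give $\widehat\theta=\sum_k\lambda_ka_k$, with $\lambda_k\ge0$ and only tight constraints appearing. By Carathéodory's theorem for cones, at most $p$ terms are needed. Any $\theta$ satisfying these constraints has

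$$\langle\theta,\widehat\theta\rangle\ge\sum_k\lambda_kb_k=\|\widehat\theta\|^2,\qquad\text{so}\qquad\|\theta\|^2\ge\|\widehat\theta\|^2+\|\theta-\widehat\theta\|^2 .$$

Thus every subsample containing the examples that supplied these constraints has the same minimizer. Those examples form a core, and Lemma 1 completes the proof. ∎

## C Hardness: Proof of Theorem 2

**The automaton as a matrix product.** Take an automaton from the Fact, with alphabet $\{\pm1\}$. After adding a rejecting sink, padding, and relabeling, it has states $[S]$ with $S=S_0(T)+1$, start state $1$, and a total transition function $\tau$.

For $b=\pm1$, let $P_b$ be the block-diagonal matrix on $\mathbb R^T\times\mathbb R^S$ with $P_b(x,e_i)=(x,e_{\tau(i,b)})$. Set

$$z_0=(x,e_1),\qquad z_t=P_{x_t}z_{t-1}.$$

Every $z_t$ has entries in $[-1,1]$ and has $x$ as its first $T$ coordinates. The label is $\langle a,z_T\rangle$, where $a$ indicates the coordinates of the accepting states. We write $z[t]$ for coordinate $t$ of $z$.

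**The reduction.** It suffices to compute this label by a network of size $\mathrm{poly}(T)$ whose input and trace are computable in polynomial time from $x$ alone. Given such a network, draw labeled strings from $(D_++D_-)/2$, attach their inputs and traces, and run the supposed learner with $\varepsilon=1/8$. Compose its hypothesis with the same encoding and threshold at $1/2$. With probability at least $1-\delta$, the result has error at most $1/4$ on each of $D_+$ and $D_-$. By the Fact, this contradicts the assumption.

**Part 1: ReLU.** The input is $z_0$. For each $b=\pm1$, layer $t$ has the group of neurons

$$\sigma(z_{t-1}+2bx_t\mathbf 1),\qquad\sigma(2bx_t).$$

All preactivations in this group are at least $1$ if $x_t=b$, and at most $-1$ otherwise. So the signs depend only on $x$. Moreover, the bracket in (2), taken at $z=z_{t-1}$, equals $z_{t-1}$ if $x_t=b$ and zero otherwise. This proves (2) and shows that $z_t$ is a fixed linear function of the neurons of layer $t$.

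The preactivations are linear in $z_{t-1}$, since $x_t=z_{t-1}[t]$. Composing adjacent linear maps gives a bias-free network of depth $T$ and width $2(T+S+1)$ with linear readout $\langle a,z_T\rangle$.

**Part 2: hardmax.** Tokens have the form $(\mu,z)\in\mathbb R\times\mathbb R^{T+S}$. The input is $h_1=(1,0)$ and $h_2=(0,z_0)$. For $t=1,\dots,T$ in order, use one layer for each $b=\pm1$, with bilinear score and linear value map

$$\operatorname{score}\big((\mu,z),(\mu',z')\big)=(\mu-b\,z[t])\,\mu',\qquad A(\mu,z)=(0,(P_b-I)z).$$

Suppose $h_1=(1,0)$ and $h_2=(0,z)$, where $z$ begins with $x$. The two rows of scores are $(1,0)$ and $(-bx_t,0)$. Both have unique maximizers that depend only on $x$.

Token 1 attends to itself and is unchanged, since $Ah_1=0$. If $x_t=b$, token 2 attends to itself and becomes $(0,P_bz)$. Otherwise it attends to token 1 and is unchanged. The tokens therefore keep the assumed form, and the two layers for letter $t$ together apply $P_{x_t}$. After $2T$ layers, the last token is $(0,z_T)$, and the readout $(0,a)$ gives the label.

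**Part 3: softmax.** Start from $h_2=(1,z_0)$ and $h_1=-h_2$. In layer $(t,b)$, use the score $\frac{\ln3}{4}(\mu+b\,z[t])\,\mu'$ and the value map $2A$, with $A$ as in part 2. Suppose $h_2=(1,z)=-h_1$, where $z$ begins with $x$.

If $x_t\ne b$, all scores vanish. Both rows are $(\frac12,\frac12)$, the attended averages are zero, and nothing changes.

If $x_t=b$, each token scores $\frac12\ln3$ against itself and $-\frac12\ln3$ against the other. The weights are $\frac34$ and $\frac14$, so token $j$ has attended average $h_j/2$ and becomes $h_j+Ah_j$. The new tokens are $h_2=(1,P_bz)$ and $h_1=-h_2$.

The rows are thus rational and depend only on $x$. After $2T$ layers, the readout $(0,a)$ again gives the label. ∎
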